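# A Short Proof of Nearly Optimal Private Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the theorem of Fawaz, Muthukrishnan and Nikolov that Laplace noise in the Fourier domain is nearly optimal for private convolution. Let $h\in\mathbb R^N$ have normalized Fourier transform $\hat h$. For $\varepsilon\ge0$ and $0\le\delta<1$, every $(\varepsilon,\delta)$-differentially private algorithm for $h*x$ has mean squared error at least $\frac{1-\delta}{2(1+e^\varepsilon)}\|\hat h\|_1^2/N$ on some Boolean input. The proof correlates the algorithm's error with the unpredictable part of each input bit and applies Cauchy–Schwarz. For $0<\varepsilon\le1$ and $0<\delta\le1/2$, the Fourier algorithm, run in a real basis, is shown to be private with error $4\ln(1/\delta)\|\hat h\|_1^2/(\varepsilon^2N)$.

## CROSS-REFERENCE TO RELATED WORK

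[0001] The result reproved here is the main theorem of the patent application [Pat], which also appears in [FMN13]. It has three parts: a spectral lower bound, a guarantee for the Fourier algorithm, and a comparison of the two. These are Theorems 5, 9 and 10 of [FMN13]. The first and third are Theorems 9 and 11 of [Pat]. No lemma of either document is used below.

## BACKGROUND

[0002] The original lower bound passes from privacy to hereditary discrepancy [MN12], and from discrepancy to determinants [LSV86]. It then finds a large minor in a projection of the convolution matrix. This route relies on two substantial outside theorems and loses a factor $\log^2N$. The original upper bound relies on a convex program and on advanced composition [DRV10].

[0003] Edmonds, Nikolov and Ullman [ENU20] removed discrepancy from lower bounds for linear queries; see also [LUZ25]. They make the noise data-independent by a reduction from [BDKT12], bound its variance in every direction, and obtain a matrix factorization from its covariance. A singular value bound for factorizations [LM13, HUU23] then leads to $\|\hat h\|_1$. The reduction requires large databases, whereas the original lower bound holds on Boolean inputs. Lebeda, Nikolov and Tang [LNT25] prove exact optimality of Fourier noise within the class of factorization mechanisms.

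[0004] The closest and simplest earlier argument that we know is outlined by Bairaktari, Dahl and Larsen in the proof overview of [BDL26], for prefix sums. An adversary who knows all other bits estimates bit $n$ from a linear measurement of the output. A known one-bit lower bound is applied to that estimate. The measurements are chosen orthonormal, as the columns of $UV^T$ for a singular value decomposition $U\Sigma V^T$ of the query matrix. Carried over to convolution, their argument also gives a bound of order $\|\hat h\|_1^2/N$, so we do not claim that order as new.

[0005] The proof below shares with [BDL26] the idea of conditioning on all other bits. It dispenses with the measurement vectors, the singular value decomposition, the estimators built from them, and the imported one-bit bound. One conditional expectation, whose definition does not involve the query matrix, takes their place.

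## SUMMARY

[0006] Put

$$\kappa=\frac{1-\delta}{2(1+e^\varepsilon)}.$$

The following are proved for every nonzero real filter $h$ of length $N\ge2$.

- For $\varepsilon\ge0$ and $0\le\delta<1$, every private algorithm has mean squared error at least $\kappa\|\hat h\|_1^2/N$ on some Boolean input (Theorem 3).
- For $0<\varepsilon\le1$ and $0<\delta\le1/2$, the Fourier algorithm is private, has error exactly $4\ln(1/\delta)\|\hat h\|_1^2/(\varepsilon^2N)$, and runs in time $O(N\log N)$ (Theorem 5).
- In the latter range, the algorithm is therefore optimal up to a factor that does not depend on $N$ or $h$, and the source's spectral bounds follow (Theorem 6).

[0007] The lower bound rests on one identity. Draw $x$ uniformly from the Boolean cube, and let $s_n$ be the error in predicting $x_n$ from the output and the other bits. Privacy keeps the variance of $s_n$ above $\kappa$. The correlation of $s_n$ with the algorithm's error vector is exactly that variance times column $n$ of the query matrix. Reading this identity in the Fourier basis finishes the proof.

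[0008] Applying Cauchy–Schwarz against a variable orthogonal to the observations is the classical method for Bayesian Cramér–Rao bounds [WW88]. Correlation arguments in privacy go back to fingerprinting [BUV14] and the score attack [CWZ21]. The algorithm and its noise scales are those of [FMN13]. Our privacy analysis is the usual moment calculation [DRV10, BS16], finished in the manner of [CKS20].

[0009] The upper bound needs two repairs to the source's formulation. First, real noise added to a complex Fourier coefficient leaves its imaginary part exposed, so we use a real Fourier basis. Second, the source quotes advanced composition without its second-order term, and the resulting calibration fails for large $\varepsilon$. Paragraph [0021] proves this and gives a calibration valid for all $\varepsilon>0$ and $0<\delta<1$. The source's optimality theorem concerns sufficiently small $\varepsilon$ and $\delta$, and in that range its constant is retained exactly.

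## DETAILED DESCRIPTION

[0010] Vectors are indexed by $\mathbb Z/N\mathbb Z$. We write $B_n$ for column $n$ of a matrix $B$, and $x_{-n}$ for $x$ with coordinate $n$ omitted. The law $\mathrm{Lap}(b)$ has density $e^{-|t|/b}/(2b)$ and variance $2b^2$.

### Circular Convolution and the Fourier Basis

[0011] The convolution $h*x$ equals $Hx$, where $H_{kn}=h_{k-n}$. Let $F$ be the unitary matrix with entries $F_{mn}=N^{-1/2}e^{-2\pi\mathrm i mn/N}$, and write $\hat x=Fx$. The convolution theorem states that

$$FH=\operatorname{diag}(\sqrt N\,\hat h)\,F. \tag{1}$$

Since $h$ is real, $|\hat h_m|=|\hat h_{-m}|$. Let $I=\{m:\hat h_m\neq0\}$.

[0012] The real Fourier basis we use is the Hartley basis, formed by the columns of the symmetric matrix $C=\operatorname{Re}F-\operatorname{Im}F$. The angle addition formulas give

$$N\,C_{mn}C_{mn'}=\cos\frac{2\pi m(n-n')}{N}+\sin\frac{2\pi m(n+n')}{N}. \tag{2}$$

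Summing over $m$ shows that $C$ is orthogonal. The unit vector $C_m$ is a combination of the frequencies $m$ and $-m$, so (1) gives

$$\|HC_m\|_2=\sqrt N\,|\hat h_m|. \tag{3}$$

### Differential Privacy

[0013] Inputs $x,x'$ are *neighbors* if $\|x-x'\|_1\le1$. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-private* on a set of inputs if

$$\Pr[\mathcal A(x)\in T]\le e^\varepsilon\Pr[\mathcal A(x')\in T]+\delta$$

for all neighbors in that set and all measurable $T$. Throughout, $\varepsilon\ge0$ and $0\le\delta<1$. Any function of a private output is private. Integrating over the level sets of a measurable function $g$ with values in $[0,1]$ gives

$$\mathrm E\,g(\mathcal A(x))\le e^\varepsilon\,\mathrm E\,g(\mathcal A(x'))+\delta. \tag{4}$$

The *error* of $\mathcal A$ at $x$ is $\frac1N\mathrm E\|\mathcal A(x)-Hx\|_2^2$, and its MSE is the supremum over $x$. Outputs may be assumed real, since taking real parts cannot increase the error.

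### Laplace Noise Mechanism

[0014] We use Hoeffding's lemma [Hoe63]: if $|X|\le c$, then $\mathrm E\,e^{tX}\le e^{t\,\mathrm EX+t^2c^2/2}$ for all real $t$.

**Lemma 1.** *Let $0<\varepsilon\le1$, $0<\delta\le1/2$ and $\mu^2=\varepsilon^2/(2\ln(1/\delta))$. Let $z$ have independent $\mathrm{Lap}(1)$ coordinates. If $\|a\|_2\le\mu$, then for every measurable $T$,*

$$\Pr[z+a\in T]\le e^\varepsilon\Pr[z\in T]+\delta.$$

*Proof.* Put $\ell=\sum_m(|z_m+a_m|-|z_m|)$. The summands are independent. The $m$-th is at most $|a_m|$ in absolute value and has mean $|a_m|+e^{-|a_m|}-1\le a_m^2/2$. Hence, for $t>0$,

$$\mathrm E\,e^{t\ell}\le e^{(t+t^2)\mu^2/2}. \tag{5}$$

A change of variables gives $\Pr[z\in T]=\mathrm E[\mathbf 1_{z+a\in T}\,e^{-\ell}]$. Also, $1-e^{-u}\le u\le e^{tu}/(et)$ for all real $u$. Therefore

$$\Pr[z+a\in T]-e^\varepsilon\Pr[z\in T]=\mathrm E\big[\mathbf 1_{z+a\in T}(1-e^{\varepsilon-\ell})\big]\le\frac{e^{(t+t^2)\mu^2/2-t\varepsilon}}{et}.$$

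Take $t=\varepsilon/\mu^2$, which is at least $2\ln2>1$. The right side becomes $\delta e^{\varepsilon/2}/(et)\le\delta$. ∎

### Lower Bounds

[0015] The following lemma is the only place where the lower bound uses privacy. It is stated for any matrix because the proof is the same.

**Lemma 2.** *Let $B$ be a real $M\times N$ matrix, and let $\mathcal A$ be $(\varepsilon,\delta)$-private on $\{0,1\}^N$ with outputs in $\mathbb R^M$. Draw $x$ uniformly from $\{0,1\}^N$. Put $y=\mathcal A(x)$ and $d=Bx-y$, and suppose $\mathrm E\|d\|_2^2<\infty$. Define*

$$s_n=x_n-\mathrm E[x_n\mid y,x_{-n}],\qquad v_n=\mathrm E\,s_n^2 .$$

*Then $v_n\ge\kappa$ for all $n$, and*

$$\mathrm E[d\,s^T]=B\operatorname{diag}(v). \tag{6}$$

*Proof.* By its definition, $s_n$ is orthogonal to every integrable function of $(y,x_{-n})$. Two such functions are $g=\mathrm E[x_n\mid y,x_{-n}]$ and $d-x_nB_n$. The first gives $\mathrm E[s_nx_n]=v_n$. The second then gives $\mathrm E[s_nd]=v_nB_n$, which is (6).

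Next, $v_n=\mathrm E[x_n(1-g)]$ says that $\mathrm E[g\mid x_n=1]=1-2v_n$. Since $\mathrm Eg=1/2$, it follows that $\mathrm E[g\mid x_n=0]=2v_n$. Apply (4) for each fixed $x_{-n}$ and average:

$$1-2v_n\le e^\varepsilon\cdot2v_n+\delta.$$

This rearranges to $v_n\ge\kappa$. ∎

[0016] **Theorem 3.** *Let $h\in\mathbb R^N$. Every algorithm that is $(\varepsilon,\delta)$-private on $\{0,1\}^N$ has error at least $\kappa\|\hat h\|_1^2/N$ at some $x\in\{0,1\}^N$.*

*Proof.* We may assume that all these errors are finite. Apply Lemma 2 with $B=H$, and let $\bar v\ge\kappa$ be the average of the $v_n$. By (6), (1) and $|F_{mn}|^2=1/N$,

$$\mathrm E\big[\hat d_m\overline{\hat s_m}\big]=\big(FH\operatorname{diag}(v)F^*\big)_{mm}=\sqrt N\,\hat h_m\,\bar v .$$

Sum the absolute values over $m$. By Cauchy–Schwarz and Parseval,

$$\sqrt N\,\bar v\,\|\hat h\|_1\le\sqrt{\mathrm E\|d\|_2^2}\,\sqrt{\mathrm E\|s\|_2^2}=\sqrt{\mathrm E\|d\|_2^2}\,\sqrt{N\bar v}.$$

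Thus $\mathrm E\|d\|_2^2\ge\kappa\|\hat h\|_1^2$, and some input has at least the average error. ∎

[0017] This completes the lower bound needed for the source's theorem. When larger counts are allowed, rescaling also gives the dependence on $\varepsilon$.

**Corollary 4.** *Let $0<\varepsilon+\delta\le1/2$ and $k=\lfloor1/(2(\varepsilon+\delta))\rfloor$. An algorithm that is $(\varepsilon,\delta)$-private on $\{0,\dots,k\}^N$ has MSE at least $\|\hat h\|_1^2/(128(\varepsilon+\delta)^2N)$.*

*Proof.* Moving to a neighbor changes the probability of any event by at most $1-e^{-\varepsilon}+\delta\le\varepsilon+\delta$. Taking $k$ such steps shows that $x\mapsto\mathcal A(kx)/k$ is $(0,1/2)$-private on $\{0,1\}^N$. Apply Theorem 3 to it, with $\kappa=1/8$, and use $k\ge1/(4(\varepsilon+\delta))$. ∎

### Upper Bounds

[0018] The algorithm perturbs each real Fourier coefficient of $x$ and then convolves.

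> **Algorithm 1: Laplace noise in the real Fourier basis**
>
> 1. Compute $\hat h$ and set $\gamma=2\ln(1/\delta)\|\hat h\|_1/(\varepsilon^2N)$.
> 2. For $m\in I$, set $b_m=\sqrt{\gamma/|\hat h_m|}$ and draw $z_m\sim\mathrm{Lap}(b_m)$ independently. For $m\notin I$, set $z_m=0$.
> 3. Output $\tilde y=HC(Cx+z)$.

**Theorem 5.** *For nonzero $h\in\mathbb R^N$, $0<\varepsilon\le1$ and $0<\delta\le1/2$, Algorithm 1 is $(\varepsilon,\delta)$-private on $\mathbb R^N$. It uses $O(N\log N)$ arithmetic operations and at most $N$ Laplace samples. Its error at every input is*

$$\frac{4\ln(1/\delta)}{\varepsilon^2N}\,\|\hat h\|_1^2 .$$

*Proof. Privacy.* By (3), $HC_m=0$ for $m\notin I$. So the output is a function of the numbers $((Cx)_m+z_m)/b_m$ for $m\in I$, which carry independent $\mathrm{Lap}(1)$ noise. Raising $x_n$ by one shifts them by a vector whose squared length is, by (2),

$$\sum_{m\in I}\frac{C_{mn}^2}{b_m^2}=\frac1{\gamma N}\sum_m|\hat h_m|\Big(1+\sin\frac{4\pi mn}N\Big)=\frac{\|\hat h\|_1}{\gamma N}=\mu^2 .$$

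The sines cancel under $m\mapsto-m$. By the triangle inequality, passing to any neighbor causes a shift of length at most $\mu$. Lemma 1 applies.

*Accuracy.* Since $C^2$ is the identity, $\tilde y-Hx=\sum_mz_mHC_m$. By independence and (3), the error is $\sum_{m\in I}2b_m^2|\hat h_m|^2=2\gamma\|\hat h\|_1$.

*Time.* Multiplication by $C$ or $H$ takes a constant number of fast Fourier transforms. ∎

[0019] The source chooses the scales by minimizing $\sum_{m\in I}b_m^2|\hat h_m|^2$ with $\sum_{m\in I}b_m^{-2}$ fixed. No convex duality is needed for this. By Cauchy–Schwarz, the product of the two sums is at least $\|\hat h\|_1^2$, with equality when $b_m^2\propto1/|\hat h_m|$.

[0020] Let $\alpha_1\ge\dots\ge\alpha_N$ be the numbers $|\hat h_m|$ in decreasing order. The source states its result in terms of

$$\operatorname{specLB}(h)=\max_{1\le K\le N}\frac{K^2\alpha_K^2}{N\log^2N}.$$

**Theorem 6 (near optimality).** *Let $N\ge2$, $0\ne h\in\mathbb R^N$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. Every $(\varepsilon,\delta)$-private algorithm has error at least*

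$$\kappa\log^2N\cdot\operatorname{specLB}(h)=\Omega(\operatorname{specLB}(h))$$

*at some Boolean input. Algorithm 1 is $(\varepsilon,\delta)$-private, and its MSE is at most*

$$4\operatorname{specLB}(h)\,\log^2N\,(1+\ln|I|)^2\,\frac{\ln(1/\delta)}{\varepsilon^2}.$$

*Moreover, its MSE is at most $60\ln(1/\delta)/\varepsilon^2$ times that of any $(\varepsilon,\delta)$-private algorithm.*

*Proof.* Put $W=\max_KK\alpha_K$. We have $K\alpha_K\le\|\hat h\|_1$ and $\alpha_K\le W/K$ for every $K$, so

$$W\le\|\hat h\|_1\le(1+\ln|I|)\,W.$$

Substitute these bounds into Theorems 3 and 5. The last statement is the ratio of those two theorems, using $\kappa\ge1/(4(1+e))>1/15$. ∎

[0021] *Other privacy parameters.* For any $\varepsilon>0$ and $0<\delta<1$, define $\mu>0$ instead by $\mu^2/2+\mu\sqrt{2\ln(1/\delta)}=\varepsilon$. Markov's inequality applied to (5), with $t=\sqrt{2\ln(1/\delta)}/\mu$, gives $\Pr[\ell>\varepsilon]\le\delta$. This implies the conclusion of Lemma 1. Algorithm 1 with $\gamma=\|\hat h\|_1/(\mu^2N)$ is then private, with error $2\|\hat h\|_1^2/(\mu^2N)$.

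The original calibration cannot hold for all parameters. Let $H$ be the identity and change $x_0$ by one. The shift is $a=(\mu/\sqrt N)(1,\dots,1)$, where $\mu^2=\varepsilon^2/(2\ln(1/\delta))$. Then $\ell$ has variance at most $\mu^2$, and its mean tends to $\mu^2/2$ as $N\to\infty$. Fix $\delta$, and take $\varepsilon$ and then $N$ large. By Chebyshev's inequality, $\ell\ge2\varepsilon$ with probability close to 1. This event violates the privacy inequality by at least $(1-e^{-\varepsilon})\Pr[\ell\ge2\varepsilon]>\delta$.

### Generalizations and Applications

[0022] *Abelian groups.* For a finite Abelian group of order $N$, replace the exponentials in $F$ by the characters of the group, indexed so that $F$ is symmetric. Identities (1)–(3) persist, with the cosine and sine read as the real and imaginary parts of a character. The privacy and error statements above therefore hold unchanged. This includes the source's generalized marginal queries, which are convolutions over $(\mathbb Z/2\mathbb Z)^r$.

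[0023] *Arbitrary linear queries.* Identity (6) is already a factorization of the query matrix.

**Theorem 7.** *In the setting of Lemma 2, there are real matrices $L,R$ such that $B=LR$, $LL^T=\mathrm E[dd^T]$, and every column of $R$ has squared length at most $1/\kappa$.*

*Proof.* Choose an orthonormal basis for the span of the random variables $d_j$ and $s_n$ in $L^2$. Let row $j$ of $L$ be the coordinate vector of $d_j$, and let column $n$ of $R$ be that of $s_n/v_n$. Then $LL^T=\mathrm E[dd^T]$, and (6) says that $LR=B$. Finally, $\|R_n\|_2^2=1/v_n\le1/\kappa$. ∎

In particular, $\frac1M\mathrm E\|d\|_2^2\ge\kappa\,\gamma_F(B)^2$, where

$$\gamma_F(B)=\min_{LR=B}M^{-1/2}\|L\|_F\max_n\|R_n\|_2.$$

This is the counterpart, for $\ell_1$ neighbors and Boolean inputs, of the factorization lower bound of [ENU20]. It needs neither a reduction to data-independent noise nor a dual certificate.

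[0024] In conclusion, the near optimality of private convolution follows from a conditional expectation, Cauchy–Schwarz and Hoeffding's lemma. For algorithms private on all nonnegative integer inputs, and $0<\delta\le\varepsilon\le1/4$, Corollary 4 leaves a gap of only $O(\ln(1/\delta))$. We do not determine for which filters that factor is necessary.
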